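# Reinforcement Learning with Bounded Memory in Parameterized Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent controls a discounted Markov Decision Process (MDP) without resets, and knows that it is one of $N$ given models. Parameter elimination bounds the agent's total mistakes independently of the number of states, but keeps a record for every model. We ask how much of this memory is needed. We present the Compressed Parameter Elimination (C-PEL) algorithm, which reconstructs its list of plausible models from the current state. For every finite family, and for fixed accuracy, confidence and discount factor, $O(\log N)$ bits give a finite mistake bound that does not depend on the state and action spaces. With $m$ bits the bound is $\exp(O((N/m)\log^2N))$, and any fixed fraction of a bit per model makes it polynomial. The Markov property is essential here: for history-dependent environments, no such bound exists with fewer than $(N-1)/8$ bits. We also construct MDPs in which every $m$-bit learner makes $\exp(\Omega(\sqrt{N/m}))$ mistakes. The memory needed for a polynomial mistake bound is therefore linear in $N$, up to a factor of $\log^2N$.

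**Keywords:** Reinforcement learning, mistake bounds, bounded memory, sequential testing

## 1. Introduction

An on-line reinforcement learning algorithm can be judged by the number of steps in which it behaves suboptimally (Kakade, 2003). In an unstructured MDP, both this number and the memory of standard learners grow with the state space, even for model-free methods (Strehl et al., 2006). Prior knowledge can remove this dependence. Dyagilev, Mannor and Shimkin (2010) showed that when the MDP belongs to a known family of size $N$, their Parameter Elimination (PEL) algorithm has a mistake bound nearly linear in $N$, however many states there are. Lattimore et al. (2013) obtained a nearly optimal bound that also covers history-dependent environments. Recent likelihood-based methods likewise maintain a set of plausible models (e.g., Wang et al., 2024).

All these algorithms store either the data or at least one bit for each candidate. Dyagilev et al. name memory as a weakness of their approach, and reduce it when the parameter set is a product. We ask whether the list of candidates can be given up in an *arbitrary* finite family. The following example shows why it appears indispensable.

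**Example 1** From time to time the agent is offered one of $n$ options, in an order driven by the state of the system. Declining pays $1/2$. Accepting option $y$ pays $1$ if $\theta=y$ and $0$ otherwise, where $\theta\in\{0,1,\dots,n\}$ is unknown. Every option that keeps being offered must be tried, while trying a bad option again is a further mistake. The agent thus seems to need a record of the options it has tried.

Learning with finite memory goes back at least to Hellman and Cover (1970), and in several problems with $N$ candidates very little memory is enough. This holds for stochastic bandits (Liau et al., 2018), for hypothesis selection from independent samples (Aliakbarpour et al., 2023), and for expert advice against an oblivious adversary (Peng and Rubinstein, 2023). The lower bound of Raz (2016) concerns memory of order $\log^2N$. With independent samples, candidates can be examined a few at a time. Without resets, the opportunity to examine one candidate may never return, and mistakes caused by ignoring another accumulate in the meantime. We know of no earlier mistake bound for general finite families that is free of the state space and uses fewer than $N$ bits.

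Our answer has two parts. Fix the accuracy and the failure probability at small constants, fix the discount factor, and let $B(N,m)$ be the best mistake bound that $m$ bits can guarantee for all families of size $N$. For $C\log N\le m\le N/100$ we prove

$$c\sqrt{N/m}\ \le\ \log B(N,m)\ \le\ C\,(N/m)\log^2N. \tag{1}$$

Thus the list is not needed for a finite mistake bound, but nearly as much memory as the list occupies is needed for a polynomial one. We do not determine the exact power of $N/m$ in (1).

The upper bound uses a forecast in place of a record. Since the system is Markov, the current state predicts which candidates are about to be tested. At a rare random time, a candidate that is about to be tested has very probably been tested already. The learner therefore starts its list from the forecast and stores only the difference between the two. If the difference becomes too large to store, then forecasts over a longer horizon must cover noticeably more candidates. This can occur over only a limited number of time scales.

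We retain the per-state optimistic action rule of PEL and its use of Wald's (1947) sequential test. Our schedule of tests uses the random hierarchy of skip lists (Pugh, 1990). The lower bound adapts the information-theoretic treatment of multi-party set disjointness (Bar-Yossef et al., 2004; Chakrabarti et al., 2003; Jayram, 2009).

Section 2 defines the model. Section 3 presents the algorithm and its mistake bound. Section 4 proves this bound and explains the role of the Markov property. Section 5 contains the lower bound, and Section 6 concludes. Three technical proofs appear in the appendices.

## 2. Preliminaries

This section specifies the family of models, the way memory is counted, and the performance criteria.

### 2.1 Model Formulation

The agent is given MDPs $\{M_\theta\}_{\theta\in\Theta}$, with $|\Theta|=N\ge2$. They share finite sets of states, actions and rewards, and the rewards lie in $[0,1]$. We write $P_\theta(\cdot|s,a)$ for the joint law of the reward and the next state. The true parameter is $\theta_0\in\Theta$.

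Returns are discounted by $\gamma\in(0,1)$ and multiplied by $1-\gamma$, so that all values lie in $[0,1]$. The optimal value function, optimal action-value function and a fixed optimal policy of $M_\theta$ are $V^*_\theta$, $Q^*_\theta$ and $\pi^*_\theta$. Total variation distance is denoted by $\mathrm{TV}$. Logarithms are natural unless a base is shown.

**Definition 1** *An **$m$-bit learner** has a memory state $\mu_t\in\{0,1\}^m$. It draws $\mu_0$ from a law depending on $s_0$, the action $a_t$ from a law depending on $(s_t,\mu_t)$, and $\mu_{t+1}$ from a law depending on $(\mu_t,s_t,a_t,r_t,s_{t+1})$.*

These laws may depend on the given family, on $\gamma$, and on the required accuracy and confidence. We charge for everything that is carried from one step to the next, including any clock. Computation within a step is free, as are read-only tables prepared before learning begins, such as the functions $V^*_\theta$ used by PEL.

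### 2.2 Performance Metrics

Let $\mathcal F_t$ be generated by the history up to and including $(s_t,\mu_t,a_t)$, and let $\mathbb E_t$ denote expectation given $\mathcal F_t$. The learner's value at time $t$ is $V_t=(1-\gamma)\mathbb E_t\sum_{j\ge0}\gamma^jr_{t+j}$.

**Definition 2** *The **policy** and **action mistake counts** are*

$$PMC(\epsilon)=\sum_{t\ge0}\mathbb I\{V_t<V^*_{\theta_0}(s_t)-\epsilon\},\qquad AMC(\epsilon)=\sum_{t\ge0}\mathbb I\{Q^*_{\theta_0}(s_t,a_t)<V^*_{\theta_0}(s_t)-\epsilon\}.$$

Since $V_t\le Q^*_{\theta_0}(s_t,a_t)$, we have $AMC\le PMC$. We prove the upper bound for $PMC$ and the lower bound for $AMC$, so both results hold for both criteria. For accuracy $\epsilon\in(0,1)$ and failure probability $\delta\in(0,1)$, put

$$\kappa=\frac{N}{\epsilon\,\delta\,(1-\gamma)}.$$

A mistake bound is called *polynomial* if it is polynomial in $\kappa$.

## 3. The Compressed Parameter Elimination Algorithm

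Let $\Theta=\{1,\dots,N\}$. The C-PEL algorithm holds an *incumbent* parameter $c$, and calls the other parameters *rivals*. A *list process* maintains a set $J$ of rivals and selects the actions. An *auditor* watches this process and may dismiss the incumbent, but has no other effect on it.

An integer $p$ with $2\le p\le N$ controls the memory. Set

$$\xi=\frac{\epsilon(1-\gamma)}8,\qquad d=\Big\lceil\frac N{p-1}\Big\rceil+1,\qquad \beta=\kappa^{-C_0},$$

where the absolute constant $C_0$ is fixed below. The list process consists of rounds, described in Algorithm 1. A round may take no time steps at all, and it may also last forever.

> **Algorithm 1** Compressed Parameter ELimination
>
> **For** $c=1,\dots,N$: start a new auditor and repeat the following round until $c$ is dismissed. A dismissal takes effect immediately, except that it is ignored when $c=N$.
>
> 1. **Draw a height:** Draw $h\in\{1,\dots,2d\}$ with $\mathbb P\{h\ge j\}=\beta^{j-1}$. If $h$ is odd, end the round.
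> 2. **Rebuild the list:** If $h=2k$, set $J=\{i\ne c: x^k_i(s)>1-1/N\}$, where $s$ is the current state.
> 3. **While** the current state $s$ satisfies $\|\mathbf 1_J-x^k(s)\|_1\le2p$:
>    - **Act:** Choose $\theta\in J\cup\{c\}$ maximizing $V^*_\theta(s)$, and play $a=\pi^*_\theta(s)$.
>    - **Test:** If some $i\in J$ has $\mathrm{TV}(P_i(\cdot|s,a),P_c(\cdot|s,a))\ge\xi$, call this step a *test* of the least such $i$.
>    - **Delete:** After a test of $i$, remove $i$ from $J$ with probability $\beta$.

The *forecasts* $x^k(s)$ are vectors indexed by the rivals of $c$. Start a sequence of rounds at state $s$ in the model $M_c$, with no auditor, and define

$$x^k_i(s)=\mathbb P\{\text{a round of height}\ge2k-1\text{ is reached, and }i\text{ is not tested before it}\}. \tag{2}$$

We have $x^1_i\equiv1$. The event in (2) involves executing only rounds of height at most $2k-2$, so $x^k$ is determined by $x^1,\dots,x^{k-1}$. All forecasts can be tabulated in advance.

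A deletion does not depend on the outcome of the test. It is the auditor's job to dismiss a false incumbent before the true parameter is lost. For this it counts the occasions on which a rival is at risk.

**Definition 3** *A **tick** is a test or the start of a round. A test of $i$ is a **$0$-warning** for $i$, and it is **executed** if $i$ is then deleted. For $1\le k\le d$, the start of a round of height at least $2k-1$ at a state with $x^k_i(s)\le1-1/N$ is a **$k$-warning** for $i$. It is executed if the height is at least $2k$.*

A rival can be absent from $J$ only after some warning for it has been executed.

The auditor uses the constants

$$\alpha=\frac{\delta\xi}{22N^2},\qquad T=N\beta^{-2d},\qquad D=\lceil\log_2(T/\alpha^2)\rceil,$$

$$w=\lceil\xi^{-1}\log(T/\alpha)\rceil,\qquad \nu=\lceil12w/\xi\rceil,\qquad G=\nu\big(1+\lceil2N(\xi w+\log\nu)\rceil\big).$$

It examines one rival at a time, according to a random schedule that is independent of the list process. The first tick has rank $D$. Each later tick has an independent rank in $\{0,\dots,D\}$, which is at least $j$ with probability $2^{-j}$. A *$j$-block* runs from a tick of rank at least $j$ until just before the next such tick. The $(j-1)$-blocks within it are its children.

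Each block is *claimed* independently with probability $\alpha/(2D)$, and a claimed block receives a uniform label $(i,k)$ with $i\ne c$ and $0\le k\le d$. A *window* is a claimed block with no claimed ancestor. Distinct windows are disjoint.

For a test of $i$ at $(s,a)$, let $E$ be the set of outcomes more likely under $P_c(\cdot|s,a)$ than under $P_i(\cdot|s,a)$. The *score* of the test is a random sign whose mean, given the outcome $(r,s')$, is

$$\mathbb I\{(r,s')\in E\}-\tfrac12\big(P_c(E|s,a)+P_i(E|s,a)\big).$$

The expected score is at least $\xi/2$ in $M_c$ and at most $-\xi/2$ in $M_i$.

In a window labeled $(i,k)$, the auditor keeps the sum $W$ of the scores of tests of $i$, and counts the $k$-warnings for $i$. If $W$ reaches $w$, it is idle for the rest of the window. If, before this happens, $W$ reaches $-w$ or the count reaches $G$, it dismisses $c$.

Finally, the analysis uses $L=\lceil8D^3GN(d+1)\alpha^{-1}\log(1/\alpha)\rceil$. The ratio $L/\alpha$ is bounded by a fixed polynomial in $\kappa$ and $\log(1/\beta)$. Since $\kappa\ge2$, we may fix an absolute constant $C_0$ for which

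$$L\beta\le\alpha,\qquad\text{and in particular}\quad\beta\le\frac1{4N^2}. \tag{3}$$

**Theorem 4** *There is an absolute constant $C$ such that, for every family of $N$ MDPs and every integer $2\le p\le N$, C-PEL uses at most*

$$4p\log_2(eN/p)+C\log\kappa$$

*bits. In every model of the family and from every initial state, with probability at least $1-\delta$,*

$$PMC(\epsilon)\le\kappa^{CN/p}.$$

**Remark 5** With $p=2$, the memory is $O(\log\kappa)$ bits, and the bound $\kappa^{O(N)}$ is still independent of the state and action spaces. For any fixed $\eta>0$, taking $p$ to be a small fraction of $N$ gives a polynomial bound with $\eta N+O(\log\kappa)$ bits. Taking $p$ of order $m/\log N$ gives the upper bound in (1).

## 4. Proof of the Main Result

Section 4.1 records two properties of warnings. Section 4.2 contains the central argument, which shows that the forecasts shrink with $k$ and hence bounds the number of ticks. Sections 4.3 and 4.4 show that the true parameter is unlikely to be lost. Section 4.5 converts these facts into a mistake bound.

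Through Section 4.4 we fix an incumbent $c$ and an arbitrary starting state, and let the list process continue even after a dismissal.

### 4.1 Warnings

For $k\ge1$, call a $k$-warning for $i$ *answered* if it is not executed, and either $i$ is tested before the next round of height at least $2k-1$ or no such round occurs.

**Lemma 6** *Condition on the past and on the current tick being a $k$-warning for $i$.*

*(a) In every model, the warning is executed with probability $\beta$.*

*(b) In $M_c$, if $k\ge1$, it is answered with probability at least $(1-\beta)/N$.*

**Proof** Part (a) follows from the deletion rule and the law of the heights. For (b), an unexecuted warning has odd height, so its round ends at once and a fresh sequence of rounds starts at the same state $s$. By (2), the warning is then answered with probability $1-x^k_i(s)\ge1/N$. ■

### 4.2 A Shrinkage Lemma

**Lemma 7** *Let $u_k=\max_s\|x^k(s)\|_1$. For $1\le k<d$,*

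$$u_{k+1}\le\max\{1/2,\ u_k-(p-1)\}. \tag{4}$$

*Consequently, in every model, the expected number of ticks is at most $T$.*

**Proof** Run the list process from $s$ in $M_c$. Let $\rho$ and $\rho'$ be the first rounds of height at least $2k$ and $2k+1$, respectively. Let $Y$ be the set of rivals not tested before $\rho'$, with $Y=\emptyset$ if $\rho'$ is never reached. Then $\|x^{k+1}(s)\|_1=\mathbb E|Y|$. We bound three contributions to this expectation.

First, $\rho$ is reached and equals $\rho'$ with probability at most $\beta$. This case contributes at most $\beta N$.

Second, suppose that $\rho$ has height $2k$, and that $i$ is untested before $\rho$ but is left out of its initial list. Then a $k$-warning for $i$ was executed before any was answered. By Lemma 6, this has probability at most

$$\frac{\beta}{\beta+(1-\beta)/N}\le\beta N.$$

Such rivals contribute at most $\beta N^2$.

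Third, every other member of $Y$ enters the list in round $\rho$ and is still on it when that round ends. Let $J$ and $s'$ be the list and the state at that moment. Such a rival must also remain untested until the next round of height at least $2k-1$, and that round must be reached. By (2), the conditional expectation of the number of these rivals is at most

$$\sum_{i\in J}x^k_i(s')=\tfrac12\Big(|J|+\|x^k(s')\|_1-\|\mathbf 1_J-x^k(s')\|_1\Big). \tag{5}$$

The list only shrinks during a round, and its construction gives $|J|(1-1/N)\le u_k$. Hence $|J|\le u_k+1$. Because the round has ended, the last norm in (5) exceeds $2p$. Thus (5) is at most $u_k+\frac12-p$. If the round never ends, it contributes nothing.

By (3), the first two contributions total at most $1/2$. We obtain $\mathbb E|Y|\le\frac12+(u_k+\frac12-p)_+$, which is (4).

Since $u_1=N-1$, the choice of $d$ gives $u_d\le1/2$. A round of height $2d$ therefore has an empty list and satisfies its loop condition at every state. It never ends, whatever the true model is. Hence the expected number of rounds is at most $\beta^{-(2d-1)}$. Each test causes a deletion with probability $\beta$, so a round contains at most $(N-1)/\beta$ tests in conditional expectation. The expected number of ticks is therefore at most $\beta^{-(2d-1)}(1+(N-1)/\beta)\le T$. ■

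### 4.3 Sequential Testing in Windows

The next lemma bounds the two kinds of error that the auditor can make (see Appendix A for the proof).

**Lemma 8** *(a) In $M_c$, the auditor dismisses $c$ with probability at most $3\alpha$.*

*(b) In $M_i$, where $i\ne c$, the probability that $W$ reaches $w$ in some window with a label of the form $(i,k)$ is at most $\alpha$.*

The warnings for a rival may be spread over exponentially many ticks, at a rate unknown to the auditor. The schedule nevertheless places enough of them in one window (see Appendix B).

**Lemma 9** *Fix a label and a set $X$ of $L$ positive integers, each at most $T/\alpha$. With probability at least $1-4\alpha$ over the schedule, some window with this label contains at least $G$ ticks whose indices lie in $X$.*

### 4.4 Retaining the True Parameter

**Lemma 10** *In $M_i$, where $i\ne c$, the probability that a step is taken with $i\notin J$ before $c$ is dismissed is at most $11N\alpha$.*

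**Proof** We exclude four events.

1. There are more than $T/\alpha$ ticks. By Lemma 7, this has probability at most $\alpha$.
2. The event of Lemma 8(b) occurs. This has probability at most $\alpha$.
3. For some $k$, the first $L$ $k$-warnings for $i$ occur among the first $T/\alpha$ ticks, but no window labeled $(i,k)$ contains $G$ of them. Conditioning on the list process and applying Lemma 9 bounds this probability by $4(d+1)\alpha$.
4. For some $k$, one of the first $L$ $k$-warnings for $i$ is executed. By Lemma 6(a) and (3), this has probability at most $(d+1)\alpha$.

Outside events 1–3, the incumbent is dismissed no later than the $L$-th $k$-warning for $i$, for each $k$ for which that warning occurs. Outside event 4 as well, no warning for $i$ is executed before the dismissal. Thus $i$ belongs to every list used until then. Since $d\le N+1$, the excluded probability is at most $(5d+7)\alpha\le11N\alpha$. ■

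### 4.5 Proof of Theorem 4

We now consider the complete algorithm in $M_{\theta_0}$. Let $c_t$ and $J_t$ be the incumbent and the list used at time $t$.

**Step 1: Memory.** Whenever an action is chosen, $\|\mathbf 1_{J_t}-x^k(s_t)\|_1\le2p$. Hence $J_t$ differs from $\{i:x^k_i(s_t)\ge1/2\}$ in at most $4p$ elements. The learner stores $c_t$, $k$ and this symmetric difference. The number of possible differences is at most

$$\sum_{j\le4p}\binom{4N}{j}\le(eN/p)^{4p}.$$

During an update it decodes $J_t$ using $s_t$ and advances the algorithm to its next action, which takes finitely many rounds almost surely. It then encodes $J_{t+1}$ using $s_{t+1}$.

The schedule needs no tick counter. The auditor stores the scale $j$ and the label of the open window, and closes it on drawing a rank of at least $j$. Whenever no window is open, it draws the claims of the blocks beginning at the current tick, from the largest scale down. Apart from this it stores only $W$ and the warning count. These quantities, $c_t$ and $k$ all have ranges polynomial in $\kappa$. This proves the memory bound.

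**Step 2: The failure event.** Let $\mathcal B$ be the event that $\theta_0\notin J_t\cup\{c_t\}$ for some $t$. Lemma 10, applied to each false incumbent, and Lemma 8(a) give

$$\mathbb P\{\mathcal B\}\le11N(N-1)\alpha+3\alpha\le\delta\xi/2.$$

The process $b_t=\mathbb P\{\mathcal B|\mathcal F_t\}$ is a nonnegative martingale. By the maximal inequality, $\sup_tb_t\le\xi$ with probability at least $1-\delta/2$.

**Step 3: Optimism.** Let $I_t$ indicate that step $t$ is a test or that $(c_{t+1},J_{t+1})\ne(c_t,J_t)$. Each such step accounts for a different tick, so Lemma 7 gives $\mathbb E\sum_tI_t\le NT$.

Put $U_t(s)=\max_{\theta\in J_t\cup\{c_t\}}V^*_\theta(s)$. We claim that

$$U_t(s_t)\le\mathbb E_t\big[(1-\gamma)r_t+\gamma U_{t+1}(s_{t+1})+I_t\big]+2\xi+b_t. \tag{6}$$

If the step is a test, or if $\theta_0\notin J_t\cup\{c_t\}$, the right side is at least $1$. Otherwise, the outcome laws of the optimistic parameter and of $\theta_0$ are both within $\xi$ of that of $c_t$, and hence within $2\xi$ of each other. The Bellman equation of the optimistic model then gives

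$$U_t(s_t)\le\mathbb E_t[(1-\gamma)r_t+\gamma U_t(s_{t+1})]+2\xi.$$

Since $U_t\le U_{t+1}+I_t$, inequality (6) follows.

**Step 4: Counting mistakes.** Put $y_t=\mathbb E_t\sum_{j\ge0}\gamma^jI_{t+j}$. Iterating (6), and using $V^*_{\theta_0}(s_t)\le U_t(s_t)+b_t$, we find

$$V^*_{\theta_0}(s_t)-V_t\le\frac{2\xi+2b_t}{1-\gamma}+y_t.$$

If $b_t\le\xi$, a mistake therefore requires $y_t>\epsilon/2$. The expected number of times with $y_t>\epsilon/2$ is at most $2NT/(\epsilon(1-\gamma))$. By Markov's inequality, their number is at most $4\kappa T$ with probability at least $1-\delta/2$. Together with Step 2 and $d\le4N/p$, this gives

$$PMC(\epsilon)\le4\kappa N\kappa^{2C_0d}\le\kappa^{CN/p}$$

with probability at least $1-\delta$. ■

### 4.6 Discussion

When memory is unrestricted, finite families of history-dependent environments also admit nearly linear mistake bounds (Lattimore et al., 2013). Theorem 4 has no such extension.

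**Example 2** Use the payoffs of Example 1, let $\epsilon<(1-\gamma)/2$, and let $B$ be any positive integer. There are $10B$ sessions of $B$ steps, each preceded by a blank step. Environment $0$ draws a hidden uniform subset $X$ of the $n$ options. In each session it draws a uniform option and offers it throughout the session if it belongs to $X$. Otherwise the session is blank. Environment $y$ behaves in the same way, except that $X$ is conditioned to omit $y$, and one hidden uniform session offers $y$.

Suppose that an $m$-bit learner makes fewer than $B$ action mistakes with probability at least $9/10$ in every environment. Consider the probability that it accepts at least once during an offer of $y$ in session $j$. Call this probability $f_{y,j}$ if its memory at the preceding blank step has the law it has in environment $0$ given $y\in X$. Call it $f'_{y,j}$ if the condition is $y\notin X$.

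The guarantee in environments $1,\dots,n$ forces the average of $f'$ to be at least $9/10$. In environment $0$, the expected fraction of sessions with an acceptance is at most $1/5$. Hence the average of $f$ is at most $2/5$.

On the other hand, the memory has at most $m\log2$ nats of information about the independent indicators $\mathbb I\{y\in X\}$. Pinsker's inequality gives $\sum_y(f'_{y,j}-f_{y,j})^2\le2m$ for each $j$. It follows that $1/2\le\sqrt{2m/n}$. Thus no mistake bound that depends only on $n,\epsilon$ and $\gamma$ is possible with $m<n/8$.

## 5. A Lower Bound

Example 2 hides its schedule from the agent, which an MDP cannot do. If a Markov system is to withhold an option for a long time, its state must show this. We use a hierarchy of such periods, each visible while it lasts and erased when it ends.

**Theorem 11** *Let $m\ge1$ and $n\ge81m$. There is a family of $n+1$ MDPs with two actions that has the following property. For every $\gamma$, every $\epsilon<(1-\gamma)/2$ and every $m$-bit learner, in some model of the family,*

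$$AMC(\epsilon)\ge\frac n{20}\,2^{\frac19\sqrt{n/m}}$$

*with probability greater than $1/10$.*

This gives the lower bound in (1). It also shows that a polynomial mistake bound requires $\Omega(N/\log^2N)$ bits.

### 5.1 The Family of Models

Put

$$q=\Big\lfloor\tfrac19\sqrt{n/m}\Big\rfloor,\qquad\lambda=\frac1{2q},\qquad B=\lceil n2^q/10\rceil.$$

Regardless of the agent's actions, the system traverses a binary tree of depth $q$ in depth-first order. After the last leaf it enters an absorbing state.

The system spends one step at each internal node $u$. On moving to the left child, it draws a *lock set* $X_u\subseteq\{1,\dots,n\}$. This set is displayed throughout the left subtree of $u$, and is erased on entering the right child. The state consists of the time and the displayed sets.

At a leaf, the options $y=1,\dots,n$ are taken in turn, for $B$ steps each. During these steps $y$ is offered, with the payoffs of Example 1, unless it belongs to a displayed set. Steps without an offer pay $0$. Since actions do not affect transitions, a wrong response to an offer has action gap $(1-\gamma)/2$ and is a mistake.

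In $M_0$, each option joins each lock set independently with probability $\lambda$. The transitions of $M_y$ differ in one respect: whenever $y$ belongs to no displayed set, it joins the new lock set with probability $1/2$. This rule depends only on the state, so every model is an MDP.

### 5.2 Proof of Theorem 11

For laws $P,P'$ on a finite set, write $H^2(P,P')=1-\sum_z\sqrt{P(z)P'(z)}$. We use a chain inequality of the type introduced by Jayram (2009). Appendix C gives a short proof.

**Lemma 12** *Let $P,P'$ be laws of a finite-valued sequence $(Z_0,\dots,Z_q)$ that agree on $Z_0$. Let $h_j^2$ be the value of $H^2$ between their conditional laws of $Z_j$ given $Z_0,\dots,Z_{j-1}$. Then*

$$\mathrm{TV}(P,P')^2\le8\,\mathbb E_P\sum_{j=1}^qh_j^2.$$

Suppose, for a contradiction, that some $m$-bit learner makes fewer than $B$ mistakes with probability at least $9/10$ in every model. For a leaf $\ell$, call an ancestor a *left turn* or a *right turn* according to the direction in which the path to $\ell$ leaves it. Let $A_{y,\ell}$ be the event that $y$ is offered at $\ell$ and is accepted there at least once. Starting from the law $\mathbb P_0$ of the process in $M_0$, define

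$$P_{y,\ell}=\mathbb P_0\{\,\cdot\mid y\notin X_u\text{ at all left turns }u\},\qquad P'_{y,\ell}=P_{y,\ell}\{\,\cdot\mid y\in X_u\text{ at all right turns }u\}.$$

The first condition has probability at least $1-q\lambda=1/2$, so $P_{y,\ell}\le2\mathbb P_0$.

**Step 1: First offers must be accepted.** In $M_y$, the first leaf at which $y$ is offered is found by descending from the root and going right exactly when $y\in X_u$. At each node of this path $y$ is in no displayed set, so the leaf is uniform.

Given that this leaf is $\ell$, the process has law $P'_{y,\ell}$ until $y$ is first accepted or its offer at $\ell$ ends. Indeed, in the left subtrees preceding $\ell$, the option $y$ is locked, so both transitions and rewards there are those of $M_0$. Declining all $B$ offers produces $B$ mistakes. Averaging uniformly over $y$ and $\ell$, we obtain

$$\operatorname{avg}_{y,\ell}P'_{y,\ell}(A_{y,\ell})\ge9/10. \tag{7}$$

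**Step 2: Most other offers must be declined.** In $M_0$, each event $A_{y,\ell}$ that occurs accounts for a different mistake. The expected fraction of these events that occur is therefore at most $1/10+(B-1)/(n2^q)\le1/5$. Hence

$$\operatorname{avg}_{y,\ell}P_{y,\ell}(A_{y,\ell})\le2/5. \tag{8}$$

**Step 3: The learner cannot distinguish the two.** Fix $\ell$. Let $Z_j$ consist of the state and the memory on entering the depth-$j$ node of the path to $\ell$. Under both $P_{y,\ell}$ and $P'_{y,\ell}$, this sequence is a Markov chain, because each condition concerns an independent draw made within one of its transitions. The conditional probability of $A_{y,\ell}$ given $Z_q$ is the same under both laws.

The two transition kernels agree at left turns. At a right turn $u$, condition on the value $z$ of the chain on entering $u$. The state on entering the right child is determined by $z$, so only the new memory $\mu'$ is random. Let $K$ be its law in $M_0$, and let $K_y$ be its law given also that $y\in X_u$. These are the two kernels to be compared.

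Use $2H^2\le\mathrm{KL}$ and the independence of the indicators $\mathbb I\{y\in X_u\}$. With mutual information $I$ computed in $M_0$ given $z$, we have

$$2\lambda\sum_yH^2(K,K_y)\le\lambda\sum_y\mathrm{KL}(K_y\|K)\le\sum_yI(\mu';\mathbb I\{y\in X_u\})\le I(\mu';X_u)\le m.$$

Thus $\sum_yH^2(K,K_y)\le qm$ for every $z$. There are at most $q$ right turns. Lemma 12, the bound $P_{y,\ell}\le2\mathbb P_0$ and Jensen's inequality now give

$$\operatorname{avg}_y\big|P'_{y,\ell}(A_{y,\ell})-P_{y,\ell}(A_{y,\ell})\big|\le\sqrt{\frac{16q^2m}{n}}\le\frac49.$$

This contradicts (7) and (8). Since $B\ge\frac n{20}2^{\frac19\sqrt{n/m}}$, the theorem follows. ■

## 6. Conclusion

We have studied the memory needed to learn in a finite family of MDPs without resets. Forecasts made from the current state can replace the list of plausible parameters, so that logarithmic memory gives a mistake bound independent of the size of the system. The price of this saving is necessarily high: a polynomial bound requires $\Omega(N/\log^2N)$ bits, while any fixed fraction of $N$ suffices.

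Two questions remain. The first is the correct power of $N/m$ in (1), which our results place between $1/2$ and $1$. The second concerns computation. C-PEL consults a table of forecasts indexed by the state, and we have not tried to make this table small or easy to construct. It would be useful to identify structured families, such as queueing or decomposable models, in which the forecasts have a compact form.

## References

M. Aliakbarpour, M. Bun, and A. Smith. Hypothesis selection with memory constraints. In *Advances in Neural Information Processing Systems*, 2023.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68:702–732, 2004.

A. Chakrabarti, S. Khot, and X. Sun. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. In *IEEE Conference on Computational Complexity*, 2003.

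K. Dyagilev, S. Mannor, and N. Shimkin. Reinforcement learning with polynomial learning rate in parameterized models. Manuscript, Technion, 2010.

M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41:765–782, 1970.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

S. M. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.

T. Lattimore, M. Hutter, and P. Sunehag. The sample-complexity of general reinforcement learning. In *International Conference on Machine Learning*, 2013.

D. Liau, E. Price, Z. Song, and G. Yang. Stochastic multi-armed bandits in constant space. In *International Conference on Artificial Intelligence and Statistics*, 2018.

B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *IEEE Symposium on Foundations of Computer Science*, 2023.

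W. Pugh. Skip lists: A probabilistic alternative to balanced trees. *Communications of the ACM*, 33(6):668–676, 1990.

R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In *IEEE Symposium on Foundations of Computer Science*, 2016.

A. L. Strehl, L. Li, E. Wiewiora, J. Langford, and M. L. Littman. PAC model-free reinforcement learning. In *International Conference on Machine Learning*, 2006.

A. Wald. *Sequential Analysis*. Wiley, 1947.

Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

## Appendix A: Proof of Lemma 8

Fix the schedule and one of its windows. Condition on the past at the moment when the window is reached, before the height or score of its first tick is drawn. Let $W_j$ be the sum of the first $j$ scores in the window. We use Hoeffding's lemma, which states that a variable $Y\in[-1,1]$ satisfies $\mathbb Ee^{tY}\le e^{t\mathbb EY+t^2/2}$.

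In $M_i$, for a window labeled $(i,k)$, the process $e^{\xi W_j}$ is a supermartingale. Hence $W$ reaches $w$ with probability at most $e^{-\xi w}$.

In $M_c$, a dismissal in a window labeled $(i,k)$ requires one of three events.

1. The sum reaches $-w$. Since $e^{-\xi W_j}$ is a supermartingale, this has probability at most $e^{-\xi w}$.

2. There are at least $\nu$ tests of $i$, and $W_\nu<w$. The process $\exp(-\xi W_j/2+j\xi^2/8)$ is a supermartingale. This event therefore has probability at most $\exp(\xi w/2-\nu\xi^2/8)\le e^{-\xi w}$.

3. The warning count reaches $G$ with fewer than $\nu$ tests of $i$. This is impossible for $k=0$. For $k\ge1$, divide these warnings into $\nu$ consecutive groups of size $G/\nu$. Some group has no test of $i$ between its first and last warnings, so its first $G/\nu-1$ warnings are all unanswered. Whether a warning is answered is determined by the time of the next one. By Lemma 6(b), the probability is at most
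$$\nu\Big(1-\frac1{2N}\Big)^{G/\nu-1}\le e^{-\xi w}.$$

By Lemma 7, the expected number of windows reached is at most $T$. Since $Te^{-\xi w}\le\alpha$, summing over windows proves both claims. ■

## Appendix B: Proof of Lemma 9

With probability at least $1-(T/\alpha)2^{-D}\ge1-\alpha$, a single $D$-block contains all ticks with index at most $T/\alpha$. A given block has more than $2D$ children with probability $4^{-D}$. Hence, except with probability at most $(T/\alpha)D4^{-D}\le\alpha$, every block starting among these ticks has at most $2D$ children. Fix ranks with both properties.

Call a block *heavy* if it contains at least $G$ elements of $X$. Since $G\ge2$, no $0$-block is heavy. Since $L\ge G$, the first $D$-block is heavy. Let $n_*$ be the number of minimal heavy blocks, that is, those with no heavy child.

Every heavy block is minimal or is an ancestor of a minimal one, so there are at most $n_*D$ heavy blocks. Every element of $X$ lies in a non-heavy child of a heavy block. It follows that $L\le n_*D\cdot2D\cdot G$, and therefore

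$$n_*\ge4DN(d+1)\alpha^{-1}\log(1/\alpha).$$

A minimal heavy block has a claimed proper ancestor with probability at most $\alpha/2$. By Markov's inequality, with probability at least $1-\alpha$, at least half of them have none.

No minimal heavy block is an ancestor of another, so their own claims and labels are independent of all these ancestors' claims. Each is claimed with the required label with probability at least $\alpha/(2DN(d+1))$. The probability that this fails for all of at least $n_*/2$ blocks is at most

$$\exp\Big(-\frac{n_*\alpha}{4DN(d+1)}\Big)\le\alpha.$$

Adding the four exceptional probabilities proves the lemma. ■

## Appendix C: Proof of Lemma 12

Work under $P$. Let $R_j$ be the square root of the conditional likelihood ratio of $P'$ to $P$ at step $j$, and put $S_j=R_1\cdots R_j$, with $S_0=1$. Given the past, $\mathbb ER_j=1-h_j^2$ and $\mathbb ER_j^2\le1$. For $0\le s\le1$, it follows that

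$$\mathbb E(1-sR_j)_+^2\le1-2s(1-h_j^2)+s^2\le(1-s)^2+2h_j^2.$$

For $s>1$, the left side is no larger than at $s=1$, and so is at most $2h_j^2$. Summing over the steps gives $\mathbb E(1-S_q)_+^2\le2\,\mathbb E\sum_jh_j^2$. Finally,

$$\mathrm{TV}(P,P')=\mathbb E(1-S_q^2)_+\le2\,\mathbb E(1-S_q)_+\le\Big(8\,\mathbb E\sum_jh_j^2\Big)^{1/2}.\qquad■$$
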